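\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\limdist}{\xrightarrow{D}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\textbf{When Does the Order of Recruitment Identify the Degree Distribution in Respondent-Driven Sampling?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Respondent-driven sampling (RDS) reaches some people more readily than others, and correcting for this requires the degree distribution of the population. Berchenko, Rosenblatt and Frost estimate it from recruitment times. They assume that the pace of the survey is known up to a constant, and that people of equal degree are equally easy to recruit. We drop both assumptions. Each person has a hidden propensity with an unknown distribution, and only the order of recruitment is used. For propensities of finite variance, we determine exactly when the degree distribution is identified. Apart from the case of equal rates, it is identified if and only if the degree classes have at least three distinct recruitment rates and the propensity is not exponentially distributed. We then construct a $\sqrt n$-consistent, asymptotically normal estimator which never estimates the population size, the rates or the propensity distribution. It also estimates prevalence when infection multiplies the recruitment rate by an unknown factor. Finally, the degree distribution of two homogeneous classes is identified against finite-mean propensities if and only if the ratio of the larger rate to the smaller is not an integer.
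\end{abstract}

\section{Introduction}

For many of the populations most affected by HIV, there is no list from which to draw a sample. Respondent-driven sampling (Heckathorn, 1997) reaches them by asking participants to pass coupons to their acquaintances. Well-connected people tend to be reached first. A prevalence is therefore estimated through the decomposition
\[
H=\sum_k f_kH_k,
\]
where $H_k$ is the prevalence among people of degree $k$ and $f_k$ is their share of the population. The difficult part is $f$.

The usual estimators obtain $f$ by treating the sampling weights as known up to scale (Aronow and Crawford, 2015). Their refinements for sampling without replacement also take the population size as an input (Gile, 2011; Fellows, 2026). Berchenko, Rosenblatt and Frost (2013), henceforth BRF, instead give each degree class an unknown size and an unknown recruitment rate. They state that the order of recruitment does not identify $f$, and so turn to the recruitment times. For this they assume that the pace of recruitment is proportional to the number of active recruiters, and that all members of a class have the same rate. Their data example strains both assumptions. The recruitment scheme changed during the survey, the survey ran into spring break, and degrees had to be pooled in bins of width 40.

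We ask whether $f$ can be recovered with neither assumption. Once the pace is arbitrary, what remains is the order. The order is informative because fast classes are depleted first, so that the mix of recruits drifts. Hidden differences between individuals also shape this drift, however, and their distribution is an entire unknown function. We show that with two rates this function can always mimic a change in $f$, and that with three it can do so for just one distribution, up to scale.

Section~\ref{sec:results} gives the model, its relation to earlier work, the estimator and the theorems. Section~\ref{sec:disc} discusses their scope. The proofs are in the Appendix.

\section{Results}\label{sec:results}

\subsection{Problem Setup}

We make the following assumptions.
\begin{description}
\item[(M1)] The population, excluding seeds, consists of $K\ge2$ classes of unknown sizes $N_1,\dots,N_K$. A class is a degree, a bin of degrees, or any other label recorded at interview.
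\item[(M2)] Individual $i$ has an unobserved propensity $W_i>0$. The $W_i$ are independent copies of a variable $W$, whose unknown law is the same in all classes.
\item[(M3)] Until recruited, individual $i$ of class $k$ has recruitment intensity $I_t\beta_kW_i$. The rates $\beta_k>0$ are unknown. So is $I_t$, which may be any nonnegative predictable process under which the survey reaches its target of $n$ recruits.
\item[(M4)] The data are the class labels of the $n$ recruits, in order.
\end{description}
The model of BRF has $W\equiv1$, with $I_t$ and the times observed.

Whatever $I_t$ is, each recruit is drawn from those remaining with probability proportional to $\beta_kW_i$. As usual for successive sampling (Ros\'en, 1997), the order can thus be generated by sorting the keys $\xi_i/(\beta_kW_i)$, with $\xi_i$ independent standard exponentials. The keys are independent, and those of class $k$ have distribution function $F(\beta_ks)$, where
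\[
F(s)=\E\,(1-e^{-sW}).
\]

\paragraph{Relation to other domains.}
Inference from the order of a successive sample is classical when the weights are known (Bickel, Nair and Wang, 1992), and was brought to RDS by Handcock, Gile and Mar (2014). For a single homogeneous class, Berchenko (2026) shows that an unknown linear trend in log effort raises the sample size needed to detect depletion from $N^{2/3}$ to $N^{4/5}$.

The closest results are in survival analysis. Our keys follow a mixed proportional hazards model, which Elbers and Ridder (1982) showed to be identified from two groups when $\E W<\infty$. Their theorem takes the survival functions as observed, which here would mean knowing the $N_k$. Our data are right-truncated, since people who are not recruited are never counted. Finkelstein, Moore and Schoenfeld (1993) treated right truncation with an unknown baseline for $W\equiv1$; see Zilberstein et al.\ (2026) for recent work on that model. We know of no identification theorem with the baseline, the law of $W$ and the group sizes all unknown. Capture--recapture theory suggests pessimism, because unspecified heterogeneity defeats the estimation of population size (Link, 2003; Mao and Lindsay, 2007). The \emph{composition} of the population turns out to behave much better.

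\paragraph{Short summary of the main results.}
Suppose that $W$ has finite variance and the rates are not all equal.
\begin{enumerate}
\item The order identifies $f$ exactly when there are three or more distinct rates and $W$ is not exponential. No lower moment can replace the variance.
\item In that case $f$, and with it the prevalence, has an asymptotically normal estimator with error of order $n^{-1/2}$.
\item For two homogeneous classes, the values of $f$ compatible with a finite-mean propensity form an explicit interval when the rate ratio is an integer, and a single point otherwise.
\end{enumerate}

\subsection{The Estimator}\label{sec:est}

For $0\le u\le1$, let $n\hat x_k(u)$ be the number of members of class $k$ among the first $\lfloor nu\rfloor$ recruits. If we knew $f$, then $\hat x_k/f_k$ would give the recruited fraction of class $k$, up to a common factor. For large $n$ it would have the form
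\begin{equation}\label{form}
p_k(u)=\kappa F(\beta_ks(u)),
\end{equation}
with a constant $\kappa$ and an increasing function $s$. For such functions,
\[
p_j\bigl(p_i^{-1}(p_k(u))\bigr)=\kappa F\Bigl(\frac{\beta_j\beta_k}{\beta_i}s(u)\Bigr)
\qquad\text{whenever }p_k(u)\le p_i(1).
\]
The right side is symmetric in $j$ and $k$, and the symmetry can be checked without knowing $\kappa$, $F$, $\beta$ or $s$. This is the Thomsen condition of conjoint measurement (Krantz et al., 1971). We estimate $f$ by the weights which come closest to satisfying it.

For a vector $p$ of nondecreasing functions on $[0,1]$, put $p_i^{-1}(a)=\inf\{u:p_i(u)\ge a\}$, with $\inf\emptyset=1$, and define
\begin{align*}
w_{ijk}(u)&=\bigl(p_i(1)-\max\{p_j(u),p_k(u)\}\bigr)_+,\\
R_{ijk}(p)(u)&=w_{ijk}(u)\,\bigl\{p_j(p_i^{-1}(p_k(u)))-p_k(p_i^{-1}(p_j(u)))\bigr\}.
\end{align*}
We regard $R(p)$ as an element of the Hilbert space $L^2[0,1]^{K^3}$. Fix a compact set $\Theta$ of strictly positive probability vectors, and let $\hat f\in\Theta$ minimize
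\begin{equation}\label{est}
g\longmapsto\|R(\hat x/g)\|
\end{equation}
over $\Theta$, to within $1/n$. Here and below, vectors are multiplied and divided coordinatewise.

\subsection{Asymptotic Analysis}

\subsubsection{Technical preliminaries}

Like BRF, we let the sample be a positive fraction of the population.
\begin{description}
\item[(T1)] $K$, $\beta$ and $F$ are fixed as $n\to\infty$.
\item[(T2)] $N_k/n\to m_k\in(0,\infty)$, with $\sum_km_k>1$.
\end{description}
We call $(m,\beta,F)$ a \emph{model}. Its degree distribution is $f_k=m_k/\sum_jm_j$. Its \emph{recruitment curve} is
\[
x_k(u)=m_kF(\beta_ks(u)),\qquad\text{where $s(u)$ solves}\quad\sum_km_kF(\beta_ks)=u .
\]
The curve is real analytic for $0<u<\sum_km_k$. If $\E W<\infty$, each $x_k$ has a continuous positive derivative on $[0,1]$.

Two models are \emph{equivalent} if their curves agree on $[0,1]$. We say that $f$ is \emph{identified} if every model equivalent to the true one has the same $f$. The next two conditions concern the true model only. No moment condition is placed on its competitors unless we say so.
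\begin{description}
\item[(T3)] $\E W^2<\infty$.
\item[(T4)] The $\beta_k$ take at least three distinct values, and $W$ is not exponentially distributed.
\end{description}

\subsubsection{Convergence to a deterministic function}

The following lemma justifies this notion of identification.

\begin{Lemma}\label{lem:curve}
Assume (T1--2).
\begin{enumerate}
\item[(a)] $\|\hat x-x\|_\infty\to0$ in probability.
\item[(b)] If $\E W<\infty$ and $N_k/n=m_k+o(n^{-1/2})$, then $\sqrt n(\hat x-x)\limdist Z$ in the uniform norm. Here $Z_k=B_k-x_k'\sum_jB_j$, and the $B_k$ are independent centered Gaussian processes with covariances $x_k(u\wedge u')-x_k(u)x_k(u')/m_k$.
\item[(c)] If two equivalent models have different degree distributions, then no estimator of $f$ is consistent under both, for all class sizes satisfying (T2).
\end{enumerate}
\end{Lemma}
\begin{proof}See \S\ref{app:curve}.\end{proof}

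\subsubsection{Identification}

\begin{Theorem}[Identification of Degree Frequencies]\label{thm:id}
Under (T1--3), $f$ is identified if and only if either all the $\beta_k$ are equal or (T4) holds.
\end{Theorem}
\begin{proof}See \S\S\ref{app:mom}--\ref{app:id}.\end{proof}

The exceptional law is easy to exhibit. For $0<\alpha\le1$, let $F(s)=s(1+s^\alpha)^{-1/\alpha}$. This function increases from 0 to 1, and $F'(s)=(1+s^\alpha)^{-1-1/\alpha}$ is completely monotone, so it comes from a propensity $W$. We have
\begin{equation}\label{exception}
\{m_kF(\beta_ks)\}^{-\alpha}=(m_k\beta_k)^{-\alpha}\,(\beta_k^\alpha+s^{-\alpha}).
\end{equation}
For $0<a<\min_k\beta_k^\alpha$, put $\tilde\beta_k^\alpha=\beta_k^\alpha-a$ and $\tilde m_k=m_k\beta_k/\tilde\beta_k$. Replacing $s^{-\alpha}$ by $s^{-\alpha}+a$ shows that $(\tilde m,\tilde\beta,F)$ is equivalent to $(m,\beta,F)$. Its degree distribution is different unless all rates are equal.

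For $\alpha=1$, $W$ is exponential, and the keys follow a proportional odds model. The main content of Theorem~\ref{thm:id} is that no other law of finite variance fails with three rates. For $\alpha<1$, $1-F'(s)$ has order $s^\alpha$ at zero, so $\E W^z<\infty$ exactly for $0\le z<1+\alpha$ among nonnegative $z$. Hence the theorem becomes false if (T3) is replaced by any lower moment.

With two rates, the competitors constructed in the proof have infinite mean. Elbers and Ridder exclude such laws, and one may hope that doing so restores identification. For the homogeneous population of BRF, the answer depends on arithmetic.

\begin{Theorem}[Two Homogeneous Classes]\label{thm:two}
Let $K=2$, $W\equiv1$ and $r=\beta_2/\beta_1>1$. Over all equivalent models whose propensity has finite mean, the share of class 2 ranges over exactly
\[
\{f_2\}\quad\text{if $r$ is not an integer},\qquad\qquad
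[\,f_2,\;x_2(1)\,)\quad\text{if $r$ is an integer}.
\]
Each value is attained by a propensity of finite variance.
\end{Theorem}
\begin{proof}The competitors are limits of branching processes; see \S\ref{app:two}.\end{proof}

The endpoint $x_2(1)$ is the uncorrected sample share. As an illustration, the simulations of BRF use degrees 2 and 10, with $m_1=m_2=1$ and $r=5^\theta$. For $\theta=1/2$ the share of degree 10 is determined to be $1/2$. For $\theta=1$ it can be anywhere in $[1/2,z)$, where $z\approx0.755$ solves $z+z^5=1$. By Theorem~\ref{thm:id}, adding a class with any third rate removes the ambiguity.

\subsubsection{Asymptotic consistency and normality}

Let $p=x/f$. For a vector $h$ of continuous functions, set
\begin{gather*}
e_{ijk}[h](u)=h_j(a)+\frac{p_j'(a)}{p_i'(a)}\{h_k(u)-h_i(a)\},\qquad a=p_i^{-1}(p_k(u)),\\
\dot R_{ijk}[h]=w_{ijk}\,\bigl(e_{ijk}[h]-e_{ikj}[h]\bigr).
\end{gather*}
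Define a linear map on $\{v\in\mathbb R^K:\sum_kv_k=0\}$ by $Jv=\dot R[vx/f^2]$, and write $J^*$ for its adjoint.

\begin{Theorem}[Consistency and Normality of Degree Frequencies]\label{thm:clt}
Assume (T1--4), and let $f$ lie in the interior of $\Theta$ relative to the simplex. Then $J$ is injective. There is a constant $C$, depending only on the model and $\Theta$, such that for every data set
\begin{equation}\label{stable}
|\hat f-f|\le C\bigl(\|\hat x-x\|_\infty+1/n\bigr).
\end{equation}
In particular, $\hat f$ is consistent. If $N_k/n=m_k+o(n^{-1/2})$, then
\[
\sqrt n(\hat f-f)\limdist (J^*J)^{-1}J^*\dot R[Z/f],
\]
which is a centered normal vector.
\end{Theorem}
\begin{proof}See \S\ref{app:clt}.\end{proof}

Write $\Sigma$ for the covariance matrix of this limit.

\begin{Corollary}[Consistency and Normality of Prevalence]
Let the class label record infection status as well as degree, and let $\mathcal K$ be the set of infected classes. Under the conditions of Theorem~\ref{thm:clt}, $\widehat H=\sum_{k\in\mathcal K}\hat f_k$ satisfies
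\[
\sqrt n(\widehat H-H)\limdist\mathcal N\Bigl(0,\sum_{j,k\in\mathcal K}\Sigma_{jk}\Bigr).
\]
\end{Corollary}
\begin{proof}The prevalence $H=\sum_{k\in\mathcal K}f_k$ is linear in $f$.\end{proof}

Infected and uninfected people of the same degree may have different rates here. Sampling therefore need not be ignorable given degree, as it is assumed to be by Aronow and Crawford (2015).

\section{Discussion}\label{sec:disc}

An unordered sample reveals only the products of class frequencies and sampling probabilities, as BRF observe. The order separates these factors under (T3--4), and it does so at the parametric rate, although both the pace of the survey and the propensity law are unspecified. The estimator only compares observed parts of the recruitment curve with one another. Inequality \eqref{stable} also covers misspecification: a departure from the model that moves the curve by $\delta$ produces an error of order at most $\delta$.

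The results also locate where the times are needed for identification. If $I_t$ is known, the functions $m_kF(\beta_ks)$ are observed in the limit on an interval of $s$, and by analyticity they determine $f$ in every case. Under (T3), a known pace thus adds identification in just two situations: two rates, or unequal rates with exponential propensities.

The remaining assumptions are substantial. The propensity law and the pace must be common to all classes, which excludes homophily and incentives aimed at one class. Our results are asymptotic and hold at a fixed model, and we have not studied finite-sample performance. We expect large variances when the sampling fraction is small or $W$ is nearly exponential.

\subsection{Future Research}

The norm in \eqref{est} was chosen for simplicity, and we do not know the efficient weighting. The minimized criterion is a natural goodness-of-fit statistic, whose calibration would be useful in practice. It also remains to classify the exceptional laws of infinite variance, and to extend Theorem~\ref{thm:two} beyond constant $W$.

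\section{Appendix}

We use four classical facts.
\begin{description}
\item[(F1)] (Landau; Widder, 1941, Chapter II.) Let $\mu$ be a finite positive measure on $[0,\infty)$. If $\sigma=\sup\{z\in\mathbb R:\int e^{zy}\mu(dy)<\infty\}$ is finite, then $\int e^{zy}\mu(dy)$ has no holomorphic continuation to a neighborhood of $\sigma$.
\item[(F2)] (Schilling, Song and Vondra\v cek, 2012, Theorems 3.2 and 6.2.) A function holomorphic on $\mathbb C\setminus(-\infty,0]$, positive on $(0,\infty)$, and mapping the upper half-plane into itself is a Bernstein function. If its limits at $0$ and $\infty$ are $0$ and $1$, it equals $\E(1-e^{-sW})$ for some $W>0$.
\item[(F3)] (Koenigs; Milnor, 2006, \S8.) If $Q$ is holomorphic near 1, $Q(1)=1$ and $Q'(1)=\gamma>1$, then $\chi\circ Q=\gamma\chi$ near 1 for a holomorphic $\chi$ with $\chi(1)=0$ and $\chi'(1)=1$.
\item[(F4)] (Athreya and Ney, 1972, Chapter I.) Consider a Galton--Watson process with offspring generating function $Q$, mean $\gamma>1$ and finite variance. Its martingale limit $V$ has finite variance, $L(t)=\E e^{-tV}$ satisfies $L(\gamma t)=Q(L(t))$, and $P(V=0)$ is the least fixed point of $Q$ in $[0,1]$.
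\end{description}

\subsection{Proof of Lemma \ref{lem:curve}}\label{app:curve}

Apply the increasing map $s\mapsto\sum_jm_jF(\beta_js)$ to all keys. Those of class $k$ then have distribution function $x_k/m_k$. Let $nY_k(u)$ count the ones at most $u$, and let $\tau(u)$ be the $\lfloor nu\rfloor$th smallest key, with $\tau(u)=0$ for $u<1/n$. Then $\hat x_k=Y_k\circ\tau$. Since $\sum_kx_k(u)=u$,
\[
\tau(u)-u=-\sum_j(Y_j-x_j)(\tau(u))+O(1/n)
\]
uniformly in $u$. Part (a) follows from the Glivenko--Cantelli theorem. For (b), Donsker's theorem gives $\sqrt n(Y_k-x_k)\limdist B_k$. Now write $\hat x_k-x_k=(Y_k-x_k)\circ\tau+(x_k\circ\tau-x_k)$, and use the continuity of $B_k$ and $x_k'$.

For (c), make the $N_k$ independent Poisson variables with means $nm_k$. Since $N_k/n\to m_k$ almost surely, an estimator consistent for all deterministic sequences remains consistent, by dominated convergence. The transformed keys now form independent Poisson processes with mean functions $nx_k$. By analyticity, equivalent models have the same curve on some interval $[0,1+\epsilon]$, so the labeled keys in it have the same law. This interval contains at least $n$ keys with probability tending to one. The total variation distance between the two laws of the data therefore tends to zero, and no estimator can have different limits under them. \qed

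\subsection{Expansions and moments}\label{app:mom}

Assume (T3), and rescale so that $\E W=1$. Let $X$ have density $P(W>\cdot)$ on $(0,\infty)$. Then
\[
\Phi(s):=F(s)/s=\E e^{-sX},\qquad A:=\E X=\tfrac12\E W^2\in(0,\infty).
\]
We will recognize the exponential law as follows.
\begin{description}
\item[(E)] If all moments of $X$ are finite and $\Phi(s)=(1+As)^{-1}+O(s^j)$ at $0$ for every $j$, then $W$ is exponential.
\end{description}
Indeed, $\E X^j=j!A^j$, so $X$ is exponential and $F(s)=s/(1+As)$. Finally, $F(\infty)=1$ gives $A=1$.

By a \emph{sector} we mean a set $\{0<|y|<\epsilon,\ |\arg y|<\epsilon\}$, which we shrink freely. For $\nu\ge0$, let $\A=\A_\nu$ be the algebra of functions that are holomorphic on a sector and equal there to a polynomial plus $O(|y|^\nu)$. We write $\equiv$ for equality modulo $y^2\A$.

An element of $\A$ with a nonzero limit at $0$ is invertible in $\A$. Integration from 0 maps $y^j\A$ into $y^{j+1}\A$. If $\ell\in y\A$, then $\ell'\in\A$ by Cauchy's estimate, and $h\circ\ell\in\A$ for every $h$ holomorphic at 0. Moreover, for $\ell,\mu\in y\A$ and $\gamma>0$,
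\begin{equation}\label{rule}
\ell(\gamma ye^{\mu(y)})-\ell(\gamma y)-\gamma y\,\ell'(\gamma y)\,\mu(y)\in y^3\A,
\qquad\text{and so}\quad \ell(\gamma ye^{\mu(y)})\equiv\ell(\gamma y).
\end{equation}
To see this, split $\ell$ into monomials $y^j$, $j\ge1$, and a remainder $O(|y|^{1+\nu})$. A monomial contributes $(\gamma y)^j(e^{j\mu}-1-j\mu)\in y^3\A$. The remainder contributes $O(|y|^{1+\nu}|\mu|^2)$, by Taylor's formula and Cauchy's estimate.

Call $\nu\ge0$ \emph{admissible} if $\E X^{1+\nu}<\infty$; thus $0$ is admissible. For admissible $\nu$, Taylor's formula for the exponential gives $\Phi-1\in y\A$. So $F(y)=\Pi(y)+O(|y|^{2+\nu})$ for a polynomial $\Pi(y)=y+\cdots$. As $F'\to1$ at 0, $F$ has a holomorphic inverse on a sector, and $F^{-1}=\Pi^{-1}+O(|y|^{2+\nu})$. Hence
\begin{equation}\label{inv}
F^{-1}(y)=ye^{\mu(y)}\quad\text{with }\mu\in y\A .
\end{equation}

The next lemma allows a functional equation to raise two moments of $W$ to all of them.

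\begin{Lemma}\label{lem:mom}
Let $\Lambda(y)=\sum_iq_i\Phi(d_iy)$ be a finite sum with $q_i\in\mathbb R$ and $d_i>0$. Suppose that $D(z)=\sum_iq_id_i^z$ has no zero in $(1,\infty)$, and that $\Lambda\in y^2\A_\nu$ for every admissible $\nu$. Then all moments of $X$ are finite.
\end{Lemma}
\begin{proof}
Suppose that $\sigma=\sup\{z:\E X^z<\infty\}\ge1$ is finite. Choose an admissible $\nu$ with $2+\nu>\sigma$, and put $M(z)=\E[X^z;X>1]$. For a small fixed $\epsilon$ and $\Re z<0$, define
\[
\mathcal Mh(z)=\frac1{\Gamma(-z)}\int_0^\epsilon y^{-z-1}h(y)\,dy .
\]
If $h$ is entire, $\mathcal Mh$ extends to an entire function, because $1/\Gamma(-z)$ cancels the simple poles at $0,1,2,\dots$. If $h=O(y^{2+\nu})$, it extends to $\Re z<2+\nu$. So $\mathcal M\Lambda$ extends holomorphically to $\Re z<2+\nu$.

Now split $\Phi$ according to whether $X\le1$. The part $\E[e^{-yX};X\le1]$ is entire. For the other part,
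\[
\int_0^\infty y^{-z-1}\,\E[e^{-d_iyX};X>1]\,dy=\Gamma(-z)\,d_i^z\,M(z),\qquad \Re z<0,
\]
and the integral over $(\epsilon,\infty)$ is entire in $z$. Thus $\mathcal M\Lambda-DM$ is entire, and $M$ continues meromorphically to a neighborhood of $\sigma$. If $\sigma>1$, it has no pole at $\sigma$ because $D(\sigma)\ne0$. If $\sigma=1$, it has none because $0\le M(z)\le\E X$ for real $z<1$. This contradicts (F1), applied to the law of $\log X$ on $\{X>1\}$.
\end{proof}

\subsection{Commuting maps}

\begin{Lemma}\label{lem:rigid}
Assume (T3), and that $W$ is not exponential. Let $1,b_1,b_2$ be distinct positive numbers, and put $S_k(y)=F(b_kF^{-1}(y))$. For $c_1,c_2>0$ and small $y>0$, let
\[
\mathcal C(y;c)=c_1S_1(c_2S_2(y))-c_2S_2(c_1S_1(y)).
\]
\begin{enumerate}
\item[(a)] If $\mathcal C(\cdot\,;c)$ vanishes on an interval $(0,\epsilon)$, then $c=(1,1)$.
\item[(b)] At $c=(1,1)$, the functions $\partial\mathcal C/\partial c_1$ and $\partial\mathcal C/\partial c_2$ are linearly independent on every interval $(0,\epsilon)$.
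\end{enumerate}
\end{Lemma}

\begin{proof}[Proof of (a)]
Suppose $c\ne(1,1)$. Put $\gamma_k=c_kb_k$ and $T_k=c_kS_k$. Then
\[
T_k(y)=\gamma_kye^{\ell_k(y)},\qquad \ell_k(y)=\log\Phi(b_kF^{-1}(y))-\log\Phi(F^{-1}(y)).
\]
For every admissible $\nu$ we have $\log\Phi\equiv\Phi-1$, so \eqref{rule} and \eqref{inv} give
\begin{equation}\label{ell}
\ell_k(y)\equiv\Phi(b_ky)-\Phi(y).
\end{equation}
In particular, $\ell_k\in y\A$ and $\ell_k(y)/y\to-A(b_k-1)\neq0$. The relation $T_1\circ T_2=T_2\circ T_1$ reads
\begin{equation}\label{comm}
\ell_1\circ T_2-\ell_1=\ell_2\circ T_1-\ell_2,
\end{equation}
and extends to a sector by analyticity. Its terms of order $y$ give $(b_1-1)(\gamma_2-1)=(b_2-1)(\gamma_1-1)$. That is,
\begin{equation}\label{affine}
\gamma_k=1+\lambda(b_k-1),\qquad k=1,2,
\end{equation}
for a real $\lambda$. Since $c\ne(1,1)$, $\lambda\ne1$.

\emph{Step 1: all moments are finite.} First let $\lambda\ne0$. By \eqref{rule} and \eqref{comm},
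\[
\ell_1(\gamma_2y)-\ell_1(y)-\ell_2(\gamma_1y)+\ell_2(y)\equiv0.
\]
Inserting \eqref{ell} gives a sum $\Lambda\in y^2\A$ of the form in Lemma~\ref{lem:mom}, with
\[
D(z)=(b_1^z-1)(\gamma_2^z-1)-(b_2^z-1)(\gamma_1^z-1).
\]
Suppose $D(z)=0$ for some $z>1$. Then, for a suitable $\kappa$, the function $(1+\lambda(b-1))^z-1-\kappa(b^z-1)$ vanishes at $b=1,b_1,b_2$. The base $1+\lambda(b-1)$ is positive at these points, and hence between them. By Rolle's theorem, $\lambda(\lambda+(1-\lambda)/b)^{z-1}=\kappa$ at two values of $b$. This is impossible, as the left side is strictly monotone.

Next let $\lambda=0$, so that $\gamma_1=\gamma_2=1$. Now \eqref{rule} and \eqref{comm} give $y(\ell_1'\ell_2-\ell_2'\ell_1)\in y^3\A$. Since $\ell_2/y$ is invertible in $\A$, we get $(\ell_1/\ell_2)'\in\A$. Integrating and multiplying by $\ell_2$ yields $(b_2-1)\ell_1-(b_1-1)\ell_2\equiv0$. By \eqref{ell} we again have a sum $\Lambda\in y^2\A$, this time with
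\[
D(z)=(b_2-1)(b_1^z-1)-(b_1-1)(b_2^z-1).
\]
This is nonzero for $z>1$, by strict convexity of $b\mapsto b^z$. In both cases Lemma~\ref{lem:mom} applies. So $\Phi$, $\ell_k$ and $T_k$ have expansions of every order at 0.

\emph{Step 2: the moments are exponential.} Use a star for the objects built from $\Phi_*(y)=(1+Ay)^{-1}$ with the same $b_k$ and $c_k$. Then $T_{k*}(y)=\gamma_ky/(1+A(b_k-1)y)$. These two maps commute by \eqref{affine}, so the starred objects satisfy \eqref{comm}. By (E), there are $j\ge2$ and $\delta\ne0$ with $\Phi-\Phi_*=\delta y^j+O(y^{j+1})$. Then $F^{-1}-F_*^{-1}=O(y^{j+1})$, and with $\delta_k=\delta(b_k^j-1)$,
\[
\ell_k-\ell_{k*}=\delta_ky^j+\cdots,\qquad T_k-T_{k*}=\gamma_k\delta_ky^{j+1}+\cdots.
\]
Subtract the starred version of \eqref{comm} from \eqref{comm}. If $\lambda\ne0$, the coefficients of $y^j$ give $\delta D(j)=0$. If $\lambda=0$, the left side becomes
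\[
-A\{j(b_2-1)\delta_1+(b_1-1)\delta_2\}\,y^{j+1}+\cdots,
\]
and the right side is the same with the indices exchanged. This gives $A(j-1)\delta D(j)=0$. Either conclusion contradicts $D(j)\ne0$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $P(t)=F(t)/(tF'(t))$. At $c=(1,1)$ and $y=F(t/(b_1b_2))$, the chain rule gives
\[
\frac{\partial\mathcal C}{\partial c_1}=tF'(t)\{P(t)-P(t/b_2)\},\qquad
\frac{\partial\mathcal C}{\partial c_2}=-tF'(t)\{P(t)-P(t/b_1)\}.
\]
A linear dependence would give $\sum_{i=0}^2q_iP(d_it)=0$ for small $t$, where $d=(1,1/b_1,1/b_2)$, $q\ne0$ and $\sum_iq_i=0$. From $1/P=1+t\Phi'/\Phi$ we get $P\equiv1-t\Phi'$ for every admissible $\nu$. In particular $P(t)=1+At+o(t)$, so $\sum_iq_id_i=0$. Thus $D(z)=\sum_iq_id_i^z$ vanishes at 0 and 1. It has no other real zero, because a nontrivial combination of three exponentials has at most two.

The sum $\Lambda(t)=\sum_iq_i\Phi(d_it)$ satisfies $\Lambda(0)=0$ and $t\Lambda'\in t^2\A$, so $\Lambda\in t^2\A$. By Lemma~\ref{lem:mom}, all moments are finite, and $P$ has an expansion $\sum_jP_jt^j$ of every order. The dependence forces $D(j)P_j=0$, so $P_j=0$ for $j\ge2$. Integrating $\Phi'/\Phi=(1/P-1)/t$ shows that $\Phi$ agrees with $(1+At)^{-1}$ to every order. By (E), $W$ is exponential, a contradiction.
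\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}\label{app:id}

\emph{Under (T4).} We show that, for a positive probability vector $g$,
\begin{equation}\label{zero}
R(x/g)=0\iff g=f .
\end{equation}
The implication from right to left holds in every model, since $x/f$ has the form \eqref{form}. For the converse, put $\kappa_l=m_l/g_l$, and take classes $i,j,k$ with distinct rates. For small $u>0$ we have $w_{ijk}(u)>0$ and
\begin{equation}\label{link}
R_{ijk}(x/g)(u)=w_{ijk}(u)\,\kappa_i\,\mathcal C\bigl(F(\beta_is(u));c\bigr),\qquad
b=\frac{(\beta_j,\beta_k)}{\beta_i},\quad c=\frac{(\kappa_j,\kappa_k)}{\kappa_i}.
\end{equation}
By Lemma~\ref{lem:rigid}(a), $\kappa_i=\kappa_j=\kappa_k$. Any two classes with different rates belong to such a triple, and two with the same rate can both be compared with a third. So all $\kappa_l$ are equal, which proves \eqref{zero}. An equivalent model with frequencies $\tilde f$ has $R(x/\tilde f)=0$, and hence $\tilde f=f$.

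\emph{One rate.} Here $x_k(u)=f_ku$. In an equivalent model, $\tilde m_k\tilde F(\tilde\beta_kt)/f_k$ does not depend on $k$ for small $t$, and so by analyticity for all $t>0$. Letting $t\to\infty$ gives $\tilde f=f$.

\emph{Unequal rates and exponential $W$.} This is \eqref{exception} with $\alpha=1$.

\emph{Exactly two rates.} We linearize a map by Koenigs' method, and then apply a power transformation of time, a device familiar from Ridder (1990). Scale the rates to be $1$ and $b>1$. The function $\psi(s)=F(s)/F(bs)$ is analytic and less than 1 on $(0,\infty)$, with limits $1/b$ at 0 and 1 at $\infty$. It has at most countably many critical values, so we may choose a noncritical value $c$ with $\sup_{0<s\le s(1)}\psi(s)<c<1$. Let $s_*>s(1)$ be the least solution of $\psi=c$; then $\psi'(s_*)>0$. Put
\[
y_*=F(s_*),\qquad T(y)=cF(bF^{-1}(y)),\qquad\gamma=cb>1 .
\]
Since $T(F(s))/F(s)=c/\psi(s)$, we have $T(y)>y$ on $(0,y_*)$, $T(y_*)=y_*$ and $0<T'(y_*)<1$.

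On a sector, $T^{-1}(y)=\gamma^{-1}ye^{\mu(y)}$ with $\mu=O(|y|)$. The iterates $T^{-j}(y)$ of a point in a smaller sector shrink geometrically, and their arguments change by $O(|y|)$ in total. They therefore stay in the first sector, and
\[
\chi(y)=\lim_j\gamma^jT^{-j}(y)=y\exp\sum_{j\ge0}\mu(T^{-j}(y))=y+O(|y|^2)
\]
is holomorphic, with $\chi\circ T=\gamma\chi$. Its inverse $G$ is holomorphic on a sector, with $G'\to1$ at 0 and
\begin{equation}\label{poincare}
G(\gamma t)=T(G(t)).
\end{equation}
This equation extends $G$ to an analytic bijection $(0,\infty)\to(0,y_*)$ with $G'>0$.

We claim that, for some $\theta>0$, $G$ extends to the whole cone $|\arg t|<\theta$, with $\Re(tG'(t))>0$. Choose a disc $\mathbb D$ centered at $y_*$ on which $T$ is holomorphic, $|T'|\le\kappa<1$ and $|\arg T'(y)|\le C|\Im y|$. Then $T(\mathbb D)\subset\mathbb D$, and $|\Im T(y)|\le\kappa|\Im y|$ on $\mathbb D$. Take $t_0>0$ with $G([t_0,\gamma t_0])\subset\mathbb D$. For small $\theta$, $G$ is holomorphic on the part $|t|\le\gamma t_0$ of the cone, and $|\arg(tG'(t))|<\pi/4$ there. We may also require that $G(t)\in\mathbb D$ and $C|\Im G(t)|/(1-\kappa)<\pi/4$ on the part $t_0\le|t|\le\gamma t_0$. Equation \eqref{poincare} now extends $G$ to the cone. For $t$ in the latter part,
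\[
\gamma^jt\,G'(\gamma^jt)=tG'(t)\prod_{i=0}^{j-1}T'\bigl(T^i(G(t))\bigr)
\]
has argument less than $\pi/2$ in absolute value. This proves the claim.

The derivative of $\Im G(t)$ with respect to $\arg t$ is $\Re(tG'(t))$, so $\Im G>0$ for $0<\arg t<\theta$. With $\alpha=\theta/\pi$, (F2) shows that $\tilde F(t)=G(t^\alpha)/y_*$ comes from a propensity. Give the slow classes rate 1 and sizes $\tilde m_k=y_*m_k$. Give the fast classes rate $\gamma^{1/\alpha}$ and sizes $\tilde m_k=y_*m_k/c$. For $s<s_*$, choose $t$ with $G(t^\alpha)=F(s)$. By \eqref{poincare}, $\tilde m_k\tilde F(\tilde\beta_kt)=m_kF(\beta_ks)$ for every $k$. Since $s_*>s(1)$, we have $\sum_k\tilde m_k>1$ and the models are equivalent. Since $c\ne1$, $\tilde f\ne f$. \qed

\subsection{Proof of Theorem \ref{thm:two}}\label{app:two}

Scale the true rates to $(1,r)$, and those of an equivalent finite-mean model to $(1,\gamma)$. Put
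\[
L(t)=1-\frac{\tilde m_1}{m_1}\tilde F(t),\qquad c=\frac{m_2/m_1}{\tilde m_2/\tilde m_1},\qquad Q(z)=1-c+cz^r,\qquad z_0=e^{-s(1)} .
\]
Equality of the curves says that $L$ decreases from 1 to $z_0$ on a finite interval, on which
\begin{equation}\label{gw}
L(\gamma t)=Q(L(t)).
\end{equation}
Differentiating at 0 gives $\gamma=cr$. Also, $\tilde F(\gamma t)/\tilde F(t)=c(1-L(t)^r)/(1-L(t))<\gamma$ for small $t>0$. As $\tilde F(t)/t$ is strictly decreasing, $\gamma>1$.

\emph{If $c\neq1$, then $r$ is an integer.} Take $\chi$ from (F3). For small $t>0$, $\chi(L(t))/t$ is unchanged by $t\mapsto t/\gamma$, and it tends to $L'(0)$. Hence $L(t)=\chi^{-1}(L'(0)t)$, which is holomorphic at 0. Equation \eqref{gw} then continues $L$ analytically along the whole negative axis, where $L>1$. By (F1), $L$ is entire.

If $L$ had no zero, $L^r$ would be entire and zero-free. By \eqref{gw}, $L$ would omit both $0$ and $1-c$, contrary to Picard's theorem. So let $t_0$ be a zero of least modulus. On $|t|<|t_0|$ we have $L'(\gamma t)=L(t)^{r-1}L'(t)$. Therefore
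\[
L'(t_0)=L'(t_0/\gamma^j)\prod_{i=1}^jL(t_0/\gamma^i)^{r-1}\ne0,
\]
taking $j$ large and using $L'(0)\ne0$. The entire function $\Psi(t)=L(\gamma t)-1+c$ satisfies $\Psi'/\Psi=rL'/L$. Taking residues at the simple zero $t_0$ shows that $r$ is an integer.

\emph{The range of $c$ for integer $r$.} Now \eqref{gw} holds for all $t>0$, so $L(\infty)<1$ is a fixed point of $Q$. If $c>1$, then $Q(z)<z$ on $[0,1)$, so $L(\infty)<0$ and $L(t)=0$ for some $t>0$. This gives $L'(\gamma t)=0$, whereas $\tilde F'>0$. Hence $c\le1$. Since $L$ is decreasing, \eqref{gw} also gives $Q(z_0)<z_0$. Together,
\begin{equation}\label{range}
\frac{1-z_0}{1-z_0^r}<c\le1,\qquad\text{that is,}\qquad
\frac{m_2}{m_1}\le\frac{\tilde m_2}{\tilde m_1}<\frac{x_2(1)}{x_1(1)} .
\end{equation}

Conversely, let $c<1$ satisfy \eqref{range}. Then $Q$ is an offspring generating function with mean $\gamma=cr>1$, and its least fixed point $q$ is below $z_0$. Take $V$ from (F4), and let $\tilde W$ have the law of $V$ given $V>0$. Set $\tilde m_1=(1-q)m_1$ and $\tilde m_2=(1-q)m_2/c$. Then $L(t)=\E e^{-tV}$, which satisfies \eqref{gw} and decreases to $q<z_0$. This model is equivalent to the true one, and $\tilde W$ has finite variance. \qed

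\subsection{Proof of Theorem \ref{thm:clt}}\label{app:clt}

\emph{Regularity of $R$.} For $g\in\Theta$, the coordinates of $p=x/g$ have derivatives bounded above and away from zero, uniformly in $g$. If $q$ is nondecreasing and $\|q-p\|_\infty\le\delta$, then $p_i^{-1}(a-\delta)\le q_i^{-1}(a)\le p_i^{-1}(a+\delta)$ for every $a$. Hence, for nondecreasing $q$ in any fixed bounded set,
\begin{equation}\label{lip}
\|R(q)-R(x/g)\|_\infty\le C\|q-x/g\|_\infty,\qquad g\in\Theta .
\end{equation}
Now let $p=x/f$. Let $q=p+th_t$ be nondecreasing, where $t\downarrow0$ along a sequence and $h_t$ converges uniformly to a continuous $h$. We claim that
\begin{equation}\label{had}
R(q)/t\to\dot R[h]\quad\text{in }L^2 .
\end{equation}
Fix $u>0$ with $\max\{p_j(u),p_k(u)\}<p_i(1)$. The point $a_t=q_i^{-1}(q_k(u))$ tends to $a=p_i^{-1}(p_k(u))\in(0,1)$. From $q_i(a_t-)\le q_k(u)\le q_i(a_t+)$ we get
\[
p_i(a_t)-p_i(a)=t\{h_k(u)-h_i(a)\}+o(t).
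\]
So $q_j(a_t)=p_j(a)+te_{ijk}[h](u)+o(t)$. Exchanging $j$ and $k$ leaves the leading term unchanged, which gives the limit in \eqref{had} at $u$. Where $\max\{p_j(u),p_k(u)\}>p_i(1)$, both sides are eventually zero. This covers almost every $u$, and \eqref{lip} permits dominated convergence.

\emph{Injectivity of $J$.} By \eqref{had}, the derivative of $R(x/(f+tv))$ at $t=0$ is $-Jv$. For classes with distinct rates, differentiate \eqref{link}. We have $\mathcal C=0$ at $t=0$, and the derivative of $c$ is $(v_i/f_i-v_j/f_j,\ v_i/f_i-v_k/f_k)$. If $Jv=0$, this vector vanishes by Lemma~\ref{lem:rigid}(b). As in the proof of \eqref{zero}, all $v_l/f_l$ are then equal. Since $\sum_lv_l=0$, $v=0$.

\emph{The inequality.} There is $\eta>0$ with $\|R(x/g)\|\ge\eta|g-f|$ on $\Theta$. Otherwise the ratio would tend to zero along a sequence, which by \eqref{zero}, continuity and compactness must converge to $f$. By \eqref{had}, any limit of its directions $(g-f)/|g-f|$ would lie in the kernel of $J$. Using \eqref{lip} twice and the definition of $\hat f$,
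\[
\eta|\hat f-f|\le\|R(\hat x/\hat f)\|+C\|\hat x-x\|_\infty
\le\|R(\hat x/f)\|+\frac1n+C\|\hat x-x\|_\infty
\le2C\|\hat x-x\|_\infty+\frac1n .
\]
This is \eqref{stable}.

\emph{Normality.} Consider any deterministic sequence of data sets for which $\sqrt n(\hat x-x)$ converges uniformly to a continuous $z$. By \eqref{stable}, $\sqrt n(\hat f-f)$ is bounded. If it tends to $v$ along a subsequence, then \eqref{had} gives $\sqrt nR(\hat x/\hat f)\to\dot R[z/f]-Jv$. Comparing $\hat f$ with $f+v'/\sqrt n$, for any $v'$ with zero sum, gives
\[
\|\dot R[z/f]-Jv\|\le\|\dot R[z/f]-Jv'\| .
\]
Hence $v=(J^*J)^{-1}J^*\dot R[z/f]$, and the whole sequence converges. Lemma~\ref{lem:curve}(b) and the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11) give the stated limit. It is a continuous linear function of $Z$, and so is centered normal. \qed

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}\small
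\item Aronow, P.~M. and Crawford, F.~W. (2015). Nonparametric identification for respondent-driven sampling. arXiv:1504.03574.
\item Athreya, K.~B. and Ney, P.~E. (1972). \emph{Branching Processes}. Springer.
\item Berchenko, Y. (2026). Nuisance structure and the detection boundary for population size: how profiling can change a rate, not only a constant. arXiv:2611.04453.
\item Berchenko, Y., Rosenblatt, J. and Frost, S.~D.~W. (2013). Modeling and analyzing respondent-driven sampling as a counting process. arXiv:1304.3505.
\item Bickel, P.~J., Nair, V.~N. and Wang, P.~C.~C. (1992). Nonparametric inference under biased sampling from a finite population. \emph{Ann. Statist.} 20, 853--878.
\item Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. \emph{Rev. Econ. Stud.} 49, 403--409.
\item Fellows, I.~E. (2026). Methods for improved RDS estimation. arXiv:2612.04557.
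\item Finkelstein, D.~M., Moore, D.~F. and Schoenfeld, D.~A. (1993). A proportional hazards model for truncated AIDS data. \emph{Biometrics} 49, 731--740.
\item Gile, K.~J. (2011). Improved inference for respondent-driven sampling data with application to HIV prevalence estimation. \emph{J. Amer. Statist. Assoc.} 106, 135--146.
\item Handcock, M.~S., Gile, K.~J. and Mar, C.~M. (2014). Estimating hidden population size using respondent-driven sampling data. \emph{Electron. J. Stat.} 8, 1491--1521.
\item Heckathorn, D.~D. (1997). Respondent-driven sampling: a new approach to the study of hidden populations. \emph{Social Problems} 44, 174--199.
\item Krantz, D.~H., Luce, R.~D., Suppes, P. and Tversky, A. (1971). \emph{Foundations of Measurement}, Vol.~I. Academic Press.
\item Link, W.~A. (2003). Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. \emph{Biometrics} 59, 1123--1130.
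\item Mao, C.~X. and Lindsay, B.~G. (2007). Estimating the number of classes. \emph{Ann. Statist.} 35, 917--930.
\item Milnor, J. (2006). \emph{Dynamics in One Complex Variable}, 3rd ed. Princeton University Press.
\item Ridder, G. (1990). The non-parametric identification of generalized accelerated failure-time models. \emph{Rev. Econ. Stud.} 57, 167--181.
\item Ros\'en, B. (1997). Asymptotic theory for order sampling. \emph{J. Statist. Plann. Inference} 62, 135--158.
\item Schilling, R.~L., Song, R. and Vondra\v cek, Z. (2012). \emph{Bernstein Functions}, 2nd ed. De Gruyter.
\item van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Widder, D.~V. (1941). \emph{The Laplace Transform}. Princeton University Press.
\item Zilberstein, I., Anagnostides, I., Kilic, A. and Sandholm, T. (2026). Efficient learning of survival analysis models under outcome-dependent truncation and censoring. arXiv:2610.12538.
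\end{list}

\end{document}
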